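# Zero-Padding Pins Deep Random Convolutional Decoders to the Image Border

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that a deep zero-padded convolutional decoder outgrows every frequency component of the circular model commonly used to analyze it. We consider linear networks with $C$ channels and independent centered Gaussian weights, and we measure the growth rate per layer of a typical network. First, we prove that the rate under zero-padding converges as the image grows, and that its limit exceeds the rate under circular padding by an amount of exact order $1/C$. This holds for every $C\ge1$ and every odd kernel size $K\ge3$. Second, we prove that at most depths, almost all feature energy lies in a frame along the border, whose width does not depend on the image size. Third, we prove that the gap between the two rates survives a small non-zero weight mean. Second moments suggest the opposite of the first two results.

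## 1. Introduction

In this study, we ask whether the frequency description of a convolutional decoder still governs the decoder when it is deep and zero-padded. Tang et al. (2023) showed that under circular padding, each frequency component is propagated by its own product of matrices. They computed second moments of these products for Gaussian weights, and found that the circular model fits ten-layer zero-padded networks well. The two paddings differ on a vanishing fraction of a large image, and zero-padding only deletes connections. **Can a zero-padded decoder nevertheless grow faster than all of its frequency components?**

We prove that on large images it does, and we obtain the following conclusions.

• *Problem in predicting the growth of features.* Under circular padding, no frequency grows at a rate above an explicit constant $\gamma$. Under zero-padding, the rate converges to a constant $\Lambda$ as the image grows, and $c_K/C\le\Lambda-\gamma\le1/(2C)$. Thus, the circular model is wrong by a factor that is exponential in the depth.

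• *Problem in representing the interior of the image.* The additional growth takes place at the border. At most depths, the fraction of energy lying more than $d$ pixels inside the image is exponentially small in $d$. For ordinary inputs, this starts at a depth logarithmic in the image size.

• *Problem in representing narrow frequency bands.* As a result, the features cannot concentrate in any narrow window of frequencies, including a window of low frequencies.

Like the propagation theorems of Tang et al., our theorems concern networks without activation functions. They describe networks at initialization. The paper is purely theoretical, and we have not optimized the constants.

**Discussions on two types of growth.** One can study the second moment $\mathbb E\|F_L\|^2$ of the output, or the logarithm $\log\|F_L\|$ for a single sampled network. At large depth, the second moment is dominated by rare networks. It is reduced by zero-padding, and it is smallest near the border. We study the second type of growth, which is the type seen in a sampled network.

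## 2. Related work

Several studies compare the two paddings at a fixed depth. Sedghi et al. (2019) computed the singular values of a circular layer, and Delattre et al. (2024) related the spectral norms of circular and zero-padded layers. Yi (2020) showed that the singular value distributions agree for large images, and extended the symbol description to a fixed number of layers. Tang et al. (2023) computed the effect of one padding step on the second moment of the spectrum. Alsallakh et al. (2021) observed border artifacts in trained networks, and showed by counting paths that zero-padding under-represents the periphery. **In comparison, we show that the agreement between the paddings fails at large depth, and that the periphery then dominates.**

Xiao et al. (2018) analyzed very deep convolutional networks with infinitely many channels. For finite fully connected networks, the difference between typical and mean growth is well understood (Newman, 1986; Forrester, 2013; Hanin & Nica, 2020). Our Theorem 3.2 adapts the computations of Newman and Forrester, and serves as a baseline.

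The closest phenomenon that we know is the stochastic skin effect of Longhi (2020). There, temporal noise in one of two hopping directions creates a drift towards a boundary. In comparison, our weights have a reflection-symmetric law, and we prove that the boundary strictly raises the largest growth rate.

We borrow three ideas from other fields. Weak coupling between randomly growing modes can raise a Lyapunov exponent (Daido, 1984; Carmona & Molchanov, 1994). A fluctuation gain of order $\sqrt n$ can pay a return cost of order $\log n$, as in the localization of copolymers (Garel et al., 1989; Bolthausen & den Hollander, 1997). Reflection and concentration yield convergence rates for subadditive quantities (Alexander, 1993). The arguments for polymers and percolation use positivity, whereas our path weights can cancel.

## 3. Propagation under the two paddings

**Preliminary 1, convolution with zero-padding.** Let $K=2r+1\ge3$, and let $\mathbb N=\{0,1,\dots\}$. A *rectangle* $\Omega\subseteq\mathbb Z^2$ is a product of two integer intervals, which may be infinite. A feature is an element $F\in\ell^2(\Omega;\mathbb R^C)$. Set $(S_tF)(p)=F(p+t)$ if $p+t\in\Omega$, and $(S_tF)(p)=0$ otherwise. The $l$-th layer is
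$$A_l=\sum_{t\in\{-r,\dots,r\}^2}W^{(l)}_tS_t,\qquad W^{(l)}_t\in\mathbb R^{C\times C}.$$
We write $A_{b:a}=A_b\cdots A_a$ and $F_l=A_{l:1}F$. The $M\times N$ image is $\Omega_{M,N}=\{0,\dots,M-1\}\times\{0,\dots,N-1\}$. Norms are Euclidean norms or operator norms.

**Preliminary 2, propagation in frequency.** When $\Omega=\mathbb Z^2$, we write $T_l$ in place of $A_l$. This operator acts on the frequency $\theta\in\mathbb R^2$ by the matrix $T_l(\theta)=\sum_tW^{(l)}_te^{it\cdot\theta}$. With circular padding, the discrete Fourier transform turns the network into the direct sum of the matrices $T_{L:1}(\theta)$ over $\theta=(2\pi u/M,2\pi v/N)$ (Tang et al., 2023).

**Assumption 3.1.** *All weights are independent and follow $\mathcal N(0,\sigma^2)$, where $\sigma^2=1/(CK^2)$.*

The growth rate, or top Lyapunov exponent, is
$$\lambda(\Omega)=\lim_{n\to\infty}\tfrac1n\mathbb E\log\|A_{n:1}\|=\inf_n\tfrac1n\mathbb E\log\|A_{n:1}\|,$$
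which exists by subadditivity. Let $\lambda^{\rm zero}_{M,N}=\lambda(\Omega_{M,N})$. We define $\lambda^{\rm circ}_{M,N}$ and $\gamma(\theta)$ in the same way for the circular network and for $T_{n:1}(\theta)$. Multiplying all weights by $s>0$ adds $\log s$ to every rate, so the choice of $\sigma$ loses no generality.

### 3.1. Growth under circular padding

Let $\psi$ denote the digamma function, and set
$$\gamma=\tfrac12\big(\psi(C)-\log C\big)\in\Big(-\frac1{2C},-\frac1{4C}\Big).$$

**Theorem 3.2.** *(Proof in Appendix A.1.) For every $\theta$, we have $\gamma(0)\le\gamma(\theta)\le\gamma$, where $\gamma(0)=\frac12(\psi(C/2)-\log(C/2))$. Moreover, $\lambda^{\rm circ}_{M,N}\le\gamma$, and $\lambda^{\rm circ}_{M,N}\to\gamma$ as $M,N\to\infty$.*

### 3.2. Growth under zero-padding

Unless stated otherwise, constants in $O(\cdot)$ depend only on $C$ and $K$. In particular, they do not depend on the image size or the input. For a non-zero input on $\Omega_{M,N}$, let
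$$H(F)=\min_{p:F(p)\ne0}\Big(\operatorname{dist}_\infty(p,\text{corners})+\log\frac{\|F\|}{\|F(p)\|}\Big).$$
For example, if the entries of $F$ lie between two positive constants, then $H(F)$ is at most of order $\log(2MN)$.

**Theorem 3.3.** *(Proof in Appendix A.2.) Let $\Lambda=\lambda(\mathbb N^2)$.*

*(a) If $s=\min(M,N)\ge2$, then $|\lambda^{\rm zero}_{M,N}-\Lambda|=O(\sqrt{\log s/s})$.*

*(b) For every non-zero input $F$ on $\Omega_{M,N}$ and every $L\ge1$,*
$$\Big|\,\mathbb E\log\frac{\|F_L\|}{\|F\|}-L\lambda^{\rm zero}_{M,N}\Big|=O\big(H(F)+L^{2/3}\log 2L\big).$$
*Moreover, $\frac1L\log\|F_L\|\to\lambda^{\rm zero}_{M,N}$ almost surely.*

*Understanding the second moment.* Conditioning on one layer at a time gives
$$\mathbb E\|F_L(p)\|^2=\sum_qP^\Omega_L(p,q)\|F(q)\|^2,$$
where $P^\Omega_L$ is the transition kernel of the walk with uniform steps in $\{-r,\dots,r\}^2$, killed on leaving $\Omega$. Circular padding gives the same formula with the walk on the torus. Hence, zero-padding cannot increase the mean energy of any pixel. For $K=3$, the Perron–Frobenius theorem shows that the mean energy becomes proportional to $\sin\frac{\pi(p_1+1)}{M+1}\sin\frac{\pi(p_2+1)}{N+1}$, which peaks at the center of the image.

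## 4. Representation problems

### 4.1. Effects of zero-padding on the growth rate

**Theorem 4.1.** *(Proof in Appendix A.3.) For every odd $K\ge3$, there is $c_K>0$ such that for all $C\ge1$,*
$$\frac{c_K}{C}\le\Lambda-\gamma\le\frac1{2C}.$$

The mechanism is as follows. Over $n$ layers, the best frequency exceeds the log-gain $n\gamma$ by at least order $\sqrt{(n/C)\log 2C}$. A circular network cannot accumulate such gains, because each component stays at its frequency. At a border, however, shifting outwards and back erases the outermost pixels. Two layers can therefore isolate the border, from which all transverse frequencies are emitted again. We show that a trip from the border and back costs only $O(\log n)$ in log-gain. The gain wins when $n$ is a large multiple of $C\log 2C$.

**(Conclusion)** Multiply the weights by any $s$ with $-\Lambda<\log s<-\gamma$. On every sufficiently large image, the circular network then sends each input to zero exponentially fast, while the zero-padded network with the same weights makes each fixed non-zero input explode exponentially, almost surely.

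### 4.2. Effects of zero-padding on the location of features

Let $\Omega_d$ be the image $\Omega_{M,N}$ with a frame of width $d$ removed, and let
$$\pi_l(d)=\frac{\sum_{p\in\Omega_d}\|F_l(p)\|^2}{\|F_l\|^2}.$$

**Theorem 4.2.** *(Proof in Appendix A.4.) Let $F\ne0$ and $d\ge2$. Let $l$ be uniform on $\{1,\dots,L\}$ and independent of the weights. Then*
$$\Pr\Big[\pi_l(d)>e^{-(\Lambda-\gamma)d/K}\Big]=O\Big(\sqrt{\frac{\log d}{d}}+\frac{d+H(F)}{L}+\frac{\log 2L}{L^{1/3}}\Big).$$

**(Conclusion)** There is a width $d$, depending only on $C$ and $K$, with the following property. Once $L$ exceeds a constant multiple of $1+H(F)$, the frame of width $d$ holds 99% of the energy of a randomly chosen layer with probability at least 99%. This frame contains a vanishing fraction of the pixels of a large image.

### 4.3. Effects of zero-padding on the spectrum

**Corollary 4.3.** *(Proof in Appendix A.5.) Let $U\subseteq\mathbb Z_M$ and $V\subseteq\mathbb Z_N$ satisfy $|U|\le\epsilon M$ and $|V|\le\epsilon N$. For every $d$, the fraction of the spectral energy of $F_l$ in $U\times V$ is at most $\big(2\sqrt{d\epsilon}+\sqrt{\pi_l(d)}\big)^2$.*

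**(Conclusion)** By Theorem 4.2, at most layers of a deep network, every sufficiently narrow frequency window carries little energy.

### 4.4. Effects of the weight mean

Tang et al. (2023) allow the weights to have a non-zero mean. Let $\lambda^{\rm zero}_{M,N}(\mu)$ and $\lambda^{\rm circ}_{M,N}(\mu)$ denote the rates for weights that follow $\mathcal N(\mu,\sigma^2)$. Let $\beta=|\mu|CK^2$, which is the norm of $\mathbb E\,T_l(0)$.

**Theorem 4.4.** *(Proof in Appendix A.6.) For all $\mu$, we have $\lambda^{\rm zero}_{M,N}(\mu)\ge\lambda^{\rm zero}_{M,N}(0)$. There is $\beta_K>0$, independent of $C$, such that $\beta\le\beta_K$ implies*
$$\liminf_{M,N\to\infty}\big(\lambda^{\rm zero}_{M,N}(\mu)-\lambda^{\rm circ}_{M,N}(\mu)\big)\ge\frac{c_K}{2C}.$$

Weights of both signs are necessary for a gap. With non-negative weights, each zero-padded layer is entrywise at most the circular layer, so its products have smaller norm.

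## 5. Conclusion

In this paper, we have proved that zero-padding raises the typical growth rate of a linear Gaussian decoder by an amount of order $1/C$, on all sufficiently large images, and that it confines the features to the border. Neither effect is visible in the circular model or in second moments. We have not determined the value of $\Lambda$, or whether the features prefer corners to edges. Our proofs do not cover ReLU networks or trained networks.

## A. Proofs of the theoretical results

We begin with two lemmas that are used throughout. An *$n$-form* is a finite-dimensional random vector $X$ with $\mathbb E\|X\|^2>0$ that is real-linear in each of $n$ independent centered Gaussian vectors, called layers. Let $\mathcal F_l$ be generated by the first $l$ layers. Set
$$\varepsilon_n=\sqrt{n\log 2n},\qquad \rho(\alpha)=\frac1K\sum_{t=-r}^re^{it\alpha}\in[-1,1].$$
Note that $\rho(2\pi/K)=0$.

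**Lemma A.1.** *The following hold for $n$-forms, with absolute constants.*

*(a) $\mathbb E\,(\|X\|^2/\mathbb E\|X\|^2)^{-1/4}\le2^n$. Hence, $\log(\|X\|^2/\mathbb E\|X\|^2)$ has mean in $[-3n,0]$ and $L^2$ norm $O(n)$.*

*(b) $\Pr\big[\,|\log\|X\|-\mathbb E\log\|X\||>s\big]\le2\exp(-c\min(s^2/n,s))$.*

*(c) For $n$-forms $X_1,\dots,X_R$ with any joint law,*
$$\mathbb E\max_i\log\|X_i\|\le\max_i\mathbb E\log\|X_i\|+O\big(\sqrt{n\log 2R}+\log 2R\big).$$

*Proof.* (a) Let $Q_l=\mathbb E[\|X\|^2\mid\mathcal F_l]$. Given $\mathcal F_{l-1}$, the ratio $Q_l/Q_{l-1}$ is a positive semidefinite Gaussian quadratic form with mean one. It is therefore a convex combination of squares of standard Gaussians. By convexity, its conditional moment of order $-1/4$ is at most $\mathbb E|\mathcal N(0,1)|^{-1/2}<2$. Iterating gives the first claim. The others follow from Jensen's and Markov's inequalities.

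(b) Let $Z=\log\|X\|$, and let $\mathbb E^{(l)}$ average over layer $l$ only. Given the other layers, $X$ is almost surely a $1$-form. Thus, (a) gives $\mathbb E^{(l)}\exp(|Z-\mathbb E^{(l)}Z|/2)\le3e^{3/4}<7$. By independence, the Doob martingale of $Z$ has increments $D_l=\mathbb E[Z-\mathbb E^{(l)}Z\mid\mathcal F_l]$. Jensen's inequality gives $\mathbb E[e^{|D_l|/2}\mid\mathcal F_{l-1}]\le7$. Hence, $\mathbb E[e^{xD_l}\mid\mathcal F_{l-1}]\le e^{O(x^2)}$ for $|x|\le1/4$, and the Chernoff bound proves (b).

(c) Apply a union bound to (b), and integrate the tail. ∎

Let $\delta_{q,j}$ be the unit feature at pixel $q$ in channel $j$. For pixels, $|\cdot|$ denotes the sup norm.

**Lemma A.2.** *Let the rectangle $\Omega\subseteq\mathbb N^2$ contain the origin. Let $p,q\in\Omega$ and $m\ge|p|+|q|+2$. For every fixed feature $F$, fixed linear map $X$, and channels $i,j$,*
$$\mathbb E\|XA_{m:1}F\|^2\ge\tfrac14\sigma^{2m}\,|F(p)_i|^2\,\|X\delta_{q,j}\|^2.$$

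*Proof.* The operator $S_{-t}S_t$ multiplies the value at $x$ by the indicator of $x-t\in\Omega$. Hence,
$$\sum_{t\in\{0,1\}^2}(-1)^{t_1+t_2}S_{-t}S_t$$
is the projection onto the pixel at the origin. Precede it by $|p|$ shifts that move $p$ to the origin. Follow it by $|q|$ shifts that move the origin to $q$, and add factors $S_0$ to reach length $m$. Use the weight entry $(j,i)$ in the last layer, and the entry $(i,i)$ in all other layers.

This expresses $F(p)_iX\delta_{q,j}$ as a signed sum of the coefficients of four distinct weight monomials in $XA_{m:1}F$. Distinct monomials are orthogonal and have variance $\sigma^{2m}$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.1. Proof of Theorem 3.2

Let $v\in\mathbb C^C$ be a unit vector. The coordinates $z$ of $T_l(\theta)v$ are i.i.d. centered complex Gaussians with $\mathbb E|z|^2=1/C$ and $|\mathbb Ez^2|=s/C$, where $s=|\rho(2\theta_1)\rho(2\theta_2)\,v^\top v|$. Thus,
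$$\mathbb E\log\|T_l(\theta)v\|=\phi(s):=\tfrac12\,\mathbb E\log\frac{(1+s)\chi+(1-s)\chi'}{2C},$$
where $\chi,\chi'$ are independent $\chi^2_C$ variables. The function $\phi$ is continuous, even and concave on $[-1,1]$, so it is non-increasing on $[0,1]$. Also, $\phi(0)=\gamma$ and $\phi(1)=\frac12(\psi(C/2)-\log(C/2))$. Iterating over layers gives
$$n\,\phi\big(|\rho(2\theta_1)\rho(2\theta_2)|\big)\le\mathbb E\log\|T_{n:1}(\theta)v\|\le n\gamma.\tag{1}$$
The lower bound is an equality when $\theta=0$ and $v$ is real.

Apply Lemma A.1(c) to the standard basis vectors and the finitely many frequencies. This gives the claims about $\gamma(\theta)$, and shows that $\lambda^{\rm circ}_{M,N}$ is the maximum of $\gamma(\theta)$ over the frequency grid. The grid contains points with $\theta_1\to\pi/K$, so (1) gives $\lambda^{\rm circ}_{M,N}\to\gamma$. ∎

We record one consequence. The function $T_{n:1}(\theta)$ is a trigonometric polynomial whose coefficients are recovered by Fourier inversion on a grid of $(2rn+1)^2$ frequencies. Hence, $\|T_{n:1}\|\le(2rn+1)^2\sqrt C\max_{\theta,i}\|T_{n:1}(\theta)e_i\|$, with $\theta$ in that grid. By (1) and Lemma A.1(b), for each fixed $x>0$,
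$$\Pr\big[\log\|T_{n:1}\|>n(\gamma+x)\big]\ \text{ decays exponentially in }n.\tag{2}$$

### A.2. Proof of Theorem 3.3

For any rectangle $\Omega$ and any unit feature $\delta=\delta_{q,j}$, set
$$a_n=\mathbb E\log\|A_{n:1}\|,\qquad g_n(\delta)=\mathbb E\log\|A_{n:1}\delta\|,\qquad g_n(\Omega)=\max_\delta g_n(\delta).$$
Since $\sigma^{2n}\le\mathbb E\|A_{n:1}\delta\|^2\le1$, Lemma A.1(a) gives $-O(n)\le g_n(\delta)\le0$.

**First, we compare $a_n$ with $g_n(\Omega)$.** Each row and column of $A_{n:1}$ has at most $R=C(2rn+1)^2$ non-zero entries. Thus, $\|A_{n:1}\|\le R\max_\delta\|A_{n:1}\delta\|$. The variable $\|A_{n:1}\delta_{q,j}\|$ depends on $q$ only through its distances to the four sides, truncated at $rn$. There are therefore at most $C(rn+1)^4$ distinct such variables. Lemma A.1(c) gives
$$g_n(\Omega)\le a_n\le g_n(\Omega)+O(\varepsilon_n).\tag{3}$$

**Second, we prove a doubling inequality.** Since $S_t^\top=S_{-t}$, the operators $A_l^\top$ and $A_l$ have the same law. Hence, $v=A_{n:1}\delta$ and $u=A_{2n:n+1}^\top\delta$ are i.i.d. vectors in a fixed space of dimension at most $R$. They satisfy $\|A_{2n:1}\delta\|\ge|\langle u,v\rangle|$.

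By Lemma A.1(b), each of $u,v$ has log-norm at least $g_n(\delta)-O(\sqrt n)$ with probability at least $1/2$. Given both events, the directions $\hat u,\hat v$ are still i.i.d., so
$$\mathbb E\langle\hat u,\hat v\rangle^2=\operatorname{tr}\big[(\mathbb E\hat v\hat v^\top)^2\big]\ge1/R.$$
As $\langle\hat u,\hat v\rangle^2\le1$, it is at least $1/(2R)$ with conditional probability at least $1/(2R)$. Thus, with probability at least $1/(8R)$,
$$\log\|A_{2n:1}\delta\|\ge2g_n(\delta)-O(\varepsilon_n).$$
By Lemma A.1(b), the left side is at most $g_{2n}(\delta)+O(\varepsilon_n)$ outside an event of probability less than $1/(8R)$. Therefore, $g_{2n}(\delta)\ge2g_n(\delta)-O(\varepsilon_n)$. Since $\sum_j2^{-j}\varepsilon_{2^jn}=O(\varepsilon_n)$, iteration gives
$$g_{2^kn}(\delta)\ge2^k\big(g_n(\delta)-O(\varepsilon_n)\big)\quad\text{for all }k\ge0.\tag{4}$$
Let $k\to\infty$, and use (3) together with $a_n\ge n\lambda(\Omega)$. Uniformly over all rectangles, we obtain
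$$a_n=n\lambda(\Omega)+O(\varepsilon_n),\qquad g_n(\Omega)=n\lambda(\Omega)+O(\varepsilon_n),\qquad -O(1)\le\lambda(\Omega)\le0.\tag{5}$$

**Third, we prove (a).** If $M,N\ge2rn+1$, then a square of radius $rn$ centered in the image cannot cross two opposite sides. The law of the weights is invariant under reflections, so
$$g_n(\Omega_{M,N})=g_n(\mathbb N^2).\tag{6}$$
Taking the largest such $n$ in (5) proves (a). If there is no such $n\ge1$, the last bound in (5) suffices. Translating away from one side of the quadrant also gives $g_n(\mathbb N^2)\ge g_n(\mathbb Z\times\mathbb N)$, so
$$\lambda(\mathbb Z\times\mathbb N)\le\Lambda\le0.\tag{7}$$

**Finally, we prove (b).** Write $\lambda=\lambda^{\rm zero}_{M,N}$. The upper bound follows from (5). For the lower bound, let $p$ attain $H(F)$. By reflection, we may assume that its nearest corner is the origin. Choose $i$ with $|F(p)_i|\ge\|F(p)\|/\sqrt C$, and choose $k$ with $L^{1/3}\le2^k<2L^{1/3}$. Set
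$$n=\Big\lfloor\frac{L-|p|-2}{2^k+r}\Big\rfloor.$$

If $n\le0$, then $L\le|p|+O(L^{1/3})$. The bound follows from Lemma A.1(a), $\lambda\le0$ and $\mathbb E\|F_L\|^2\ge\sigma^{2L}|F(p)_i|^2$.

Otherwise, $m=L-2^kn$ satisfies $|p|+rn+2\le m\le|p|+O(L^{2/3})$. By reflection and translation, $g_n$ has a maximizer $\delta=\delta_{q,j}$ with $|q|\le rn$. Condition on $X=A_{L:m+1}$, and apply Lemmas A.2 and A.1(a). With (4) and (5), this gives
$$\begin{aligned}\mathbb E\log\|F_L\|&\ge g_{2^kn}(\delta)+\log|F(p)_i|-O(m)\\&\ge2^kn\lambda+\log\|F(p)\|-O(m+2^k\varepsilon_n).\end{aligned}$$
Since $2^kn\lambda\ge L\lambda$ and $2^k\varepsilon_n=O(L^{2/3}\log 2L)$, this is the required bound. Almost sure convergence follows from Lemma A.1(b) and the Borel–Cantelli lemma. ∎

### A.3. Proof of Theorem 4.1

The upper bound follows from (7) and $\gamma>-1/(2C)$. In the rest of this section, **constants depend only on $K$**.

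We first reduce the problem to one dimension. On $\mathbb Z\times\mathbb N$, take the Fourier transform in the first coordinate. The norm of $A_{n:1}$ is the supremum of the norms of its fibers, which depend continuously on $\theta_1$. The fiber of $A_l$ at $\theta_1=\pi/K$ is
$$B_l=\sum_{t=-r}^rZ^{(l)}_tS_t\ \text{ on }\ell^2(\mathbb N;\mathbb C^C),\qquad Z^{(l)}_t=\sum_{s=-r}^rW^{(l)}_{(s,t)}e^{i\pi s/K}.$$
Because $\rho(2\pi/K)=0$, the entries of the $Z^{(l)}_t$ are i.i.d. circularly symmetric complex Gaussians of variance $1/(CK)$. By (7),
$$\Lambda\ge\lim_n\tfrac1n\mathbb E\log\|B_{n:1}\|.\tag{8}$$

Let $\widetilde B_l$ be the same operator on $\mathbb Z$, with symbol $\widetilde B_l(\alpha)=\sum_tZ^{(l)}_te^{it\alpha}$. Let $P_m(x,y)$ be the kernel of the walk with uniform steps in $\{-r,\dots,r\}$, killed on leaving $\mathbb N$. Write $\delta_x=\delta_{x,1}$. Let $G$ be a $\mathrm{Gamma}(C,1)$ variable divided by $C$, so that $\mathbb E\log G=2\gamma$. For each $\alpha$, the variable $\|\widetilde B_{n:1}(\alpha)e_1\|^2$ is a product of $n$ independent copies of $G$.

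The next lemma shows that, despite cancellations, a signal can travel at the rate $\gamma$ for the price of a random walk probability.

**Lemma A.3.** *For every fixed complex-linear map $X$ and every $m\ge1$,*
$$\mathbb E\log\|XB_{m:1}\delta_0\|\ge m\gamma-\frac32+\frac12\log\Big(\frac1C\sum_{x,i}P_m(0,x)\|X\delta_{x,i}\|^2\Big).$$

*Proof.* Let $v_l=B_{l:1}\delta_0$ and $Q_l=\mathbb E[\|Xv_m\|^2\mid\mathcal F_l]$. For any fixed operator $Q$,
$$\mathbb E[B_l^*QB_l]=\mathbb E[B_lQB_l^*]=\frac1{CK}\sum_tS_t^*(\operatorname{tr}_CQ)S_t\otimes I_C,\tag{9}$$
where $\operatorname{tr}_C$ is the partial trace over channels. By induction, $\mathbb E[v_mv_m^*]$ is diagonal with entries $P_m(0,x)/C$. Thus, $Q_0$ is the argument of the last logarithm in the lemma, and we may assume $Q_0>0$.

For $1\le l<m$, equation (9) shows that $Q_l$ is obtained by applying one fixed positive semidefinite Hermitian form to each channel of $v_l$ and summing. Given $\mathcal F_{l-1}$, these $C$ channels are i.i.d. circularly symmetric Gaussian vectors. After diagonalization, $Q_l/Q_{l-1}$ is therefore a convex combination of copies of $G$. Concavity of the logarithm gives $\mathbb E\log(Q_l/Q_{l-1})\ge2\gamma$.

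For the last layer, Lemma A.1(a) gives $\mathbb E\log(Q_m/Q_{m-1})\ge-3$. Sum these bounds and use $\gamma<0$. ∎

The next lemma measures the advantage of the best frequency.

**Lemma A.4.** *There is $c>0$, depending only on $K$, such that for all $n\ge C\ge1$,*
$$\mathbb E\max_\alpha\log\|\widetilde B_{n:1}(\alpha)e_1\|\ge n\gamma+c\sqrt{(n/C)\log 2C}.$$

*Proof.* **We first treat independent frequencies.** Let $U_1,U_2,\dots$ be independent sums of $n$ independent copies of $\frac12\log G-\gamma$. Their variance is $s^2=n\psi'(C)/4\ge n/(4C)$. The density of $\log G$ is log-concave, so its standardized fourth moment is bounded by an absolute constant. We claim that, for an absolute constant $c_0>0$,
$$\mathbb E\max_{j\le J}U_j\ge c_0s\sqrt{\log J}\qquad\text{if }J=2\text{ or }2\le J\le n^{1/4}.\tag{10}$$
For $J=2$, the left side is $\frac12\mathbb E|U_1-U_2|$, and (10) follows from the fourth moment bound and Hölder's inequality. This also covers bounded $J$. For large $J$, the Berry–Esseen error is $O(n^{-1/2})=O(J^{-2})$, so $\Pr[U_1>s\sqrt{\log J}]\ge1/J$. The left side of (10) is then at least $(1-e^{-1})s\sqrt{\log J}-s$, which proves the claim.

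The matrices $\widetilde B_l(0)$ and $\widetilde B_l(2\pi/K)$ are independent. Hence, (10) with $J=2$ proves the lemma for any bounded range of $C$. It remains to treat large $C$.

**We then couple many frequencies to independent ones.** Let $J=\lfloor C^{1/4}\rfloor\ge2$ and $\alpha_j=2\pi j/J$ for $1\le j\le J$. Let $u_{l,j}$ be the normalization of $\widetilde B_{l:1}(\alpha_j)e_1$, and let $\xi_{l,j}=\widetilde B_l(\alpha_j)u_{l-1,j}$. Then
$$\log\|\widetilde B_{n:1}(\alpha_j)e_1\|=\sum_{l=1}^n\log\|\xi_{l,j}\|.$$
Given the past, the rows of the $C\times J$ matrix with columns $\xi_{l,j}$ are i.i.d. circularly symmetric Gaussians with covariance $\Sigma_l/C$, where
$$(\Sigma_l)_{jj}=1,\qquad|(\Sigma_l)_{jk}|=|\rho(\alpha_j-\alpha_k)|\,|\langle u_{l-1,j},u_{l-1,k}\rangle|.$$
We may therefore realize the process as $\xi_{l,j}=\sum_k(\Sigma_l^{1/2})_{jk}\zeta_{l,k}$, where the $\zeta_{l,k}$ are i.i.d. circularly symmetric Gaussian vectors with covariance $I_C/C$.

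Fix $j\ne k$, condition on the past, and write $x=|(\Sigma_l)_{jk}|^2$. The component of $\xi_{l,k}$ orthogonal to $\xi_{l,j}$ has squared norm distributed as $(1-x)\,\mathrm{Gamma}(C-1,1)/C$. Its ratio to $\|\xi_{l,k}\|^2$ is $1-|\langle u_{l,j},u_{l,k}\rangle|^2$. By Jensen's inequality, this ratio has conditional mean at least
$$(1-x)e^{\psi(C-1)-\psi(C)}\ge1-x-\frac1{C-1}.$$
Thus, $o_l=\mathbb E|\langle u_{l,j},u_{l,k}\rangle|^2$ satisfies $o_l\le\rho(\alpha_j-\alpha_k)^2o_{l-1}+1/(C-1)$, with $o_0=1$. For $\alpha=\alpha_j-\alpha_k$,
$$1-\rho(\alpha)^2=K^{-2}\sum_{t,t'}\big(1-\cos((t-t')\alpha)\big)\ge4K^{-2}\sin^2(\alpha/2)\ge16/(KJ)^2.$$
Summing the recursion and using $n\ge C$, we obtain
$$\sum_{l=1}^n\mathbb E|(\Sigma_l)_{jk}|^2=O(J^2n/C).\tag{11}$$

For each $j$, the variables $d_{l,j}=\log\|\xi_{l,j}\|-\log\|\zeta_{l,j}\|$ are martingale differences. Given the past, the two vectors have correlation $a=(\Sigma_l^{1/2})_{jj}\in[0,1]$. For standard Gaussian vectors $y,y'$ with correlation $a$, the Hermite expansion and the bound $1-a^q\le q(1-a)$ give
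$$\mathbb E(f(y)-f(y'))^2\le2(1-a)\,\mathbb E\|\nabla f(y)\|^2.$$
For $f=\log\|\cdot\|$ on $\mathbb R^{2C}$, we have $\mathbb E\|\nabla f\|^2=1/(2C-2)$. Since $(\sqrt x-1)^2\le(x-1)^2$ for $x\ge0$,
$$2(1-a)=\big((\Sigma_l^{1/2}-I)^2\big)_{jj}\le\big((\Sigma_l-I)^2\big)_{jj}=\sum_{k\ne j}|(\Sigma_l)_{jk}|^2.$$
Combining these facts with (11) gives
$$\mathbb E\max_j\Big(\sum_ld_{l,j}\Big)^2\le\sum_{j,l}\mathbb E\,d_{l,j}^2=O(J^4n/C^2)=O(n/C).$$

The sums $\sum_l(\log\|\zeta_{l,j}\|-\gamma)$ are independent copies of $U_1$. By (10), the expectation in the lemma is at least
$$n\gamma+\big(\tfrac12c_0\sqrt{\log J}-O(1)\big)\sqrt{n/C}.$$
This proves the lemma for all $C$ above a threshold that depends only on $K$. ∎

**We now construct a profitable trip from the border and back.** Let $b\ge4$ be an integer to be chosen later. Constants below do not depend on $b$. Set
$$k=\lceil\log 2C\rceil,\quad n=bCk,\quad D=4rbk\lceil\sqrt C\rceil,\quad h=(4D/k)^2,\quad m=kh.$$
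Then $n\le m\le1024r^2b^2Ck$, so $\log m=O(k+\log b)$.

*Step 1: the gain at distance $D$.* Let $\Pi$ be the restriction to $\{0,\dots,2D\}$. Set $w=\widetilde B_{n:1}\delta_D$ and $w^+=\Pi B_{n:1}\delta_D$. The vector $w$ is supported on at most $2rn+1$ sites, so
$$\|w\|\ge(2rn+1)^{-1/2}\max_\alpha\|\widetilde B_{n:1}(\alpha)e_1\|.$$
Since $\log 2C\ge k/2$, Lemma A.4 gives a constant $c_1>0$ with
$$\mathbb E\log\|w\|\ge n\gamma+c_1\sqrt b\,k-O(k+\log b).$$

Expand $w$ over paths starting at $D$. Different paths give orthogonal terms, each with second moment $K^{-n}$. Every path that is missing from $w^+$ leaves $\{0,\dots,2D\}$. The maximal form of Hoeffding's inequality gives
$$\mathbb E\|w-w^+\|^2\le2e^{-D^2/(2r^2n)}\le2e^{-8bk}.$$
In particular, $\mathbb E\|w\|^2=1$ and $\mathbb E\|w^+\|^2\in[\frac12,1]$. By Parseval's identity and convexity,
$$\mathbb E\|w\|^{-1}\le(\mathbb EG^{-1/2})^n\le e^{n/C}=e^{bk}.$$
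Here we used $\mathbb EG^{-1/2}=\sqrt\pi$ for $C=1$, and $\mathbb EG^{-1/2}\le\sqrt{C/(C-1)}$ for $C\ge2$.

The Cauchy–Schwarz inequality now gives $\mathbb E(\|w-w^+\|/\|w\|)^{1/2}\le2^{1/4}e^{-3bk/2}$. Hence, the event $\|w^+\|<\|w\|/2$ has probability at most $2e^{-bk}$. By Lemma A.1(a), both $\log\|w\|$ and $\log\|w^+\|$ have $L^2$ norm $O(n)$. This event therefore contributes $O(ne^{-bk/2})$ to their expectations. That is $O(1)$, because $C\le e^k$ and $b\ge4$. Thus,
$$\mathbb E\log\|w^+\|\ge n\gamma+c_1\sqrt b\,k-O(k+\log b).\tag{12}$$

*Step 2: the cost of travel.* Let $Y$ be the walk started at $0$ without killing, and let $0\le y\le2D$. Take a path that ends at $y$, and rotate its increments cyclically to start at its minimum. The new path stays non-negative. Hence, $P_m(0,y)\ge\Pr[Y_m=y]/m$. The law of $Y_m$ is symmetric and unimodal, so
$$\Pr[Y_m=y]\ge\Pr[Y_m=2D]\ge\Pr[Y_m\ge2D]/(rm).$$
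We have $\mathbb EY_h^2\ge2h/3$ and $\mathbb EY_h^4\le3(\mathbb EY_h^2)^2$. Symmetry and the Paley–Zygmund inequality give $\Pr[Y_h\ge\sqrt h/2]\ge1/16$. Since $k\sqrt h/2=2D$, splitting the walk into $k$ blocks gives
$$P_m(0,y)\ge16^{-k}/(rm^2)\qquad(0\le y\le2D).\tag{13}$$

Let $z_s=\langle\delta_0,B_{s:1}\delta_0\rangle$ and $\ell=2m+n$. Condition on $v=B_{m+n:1}\delta_0$. Since $B_l^*$ has the same law as $B_l$, we may apply Lemma A.3 to the adjoints of the last $m$ layers, with $X=v^*$. By (13),
$$\mathbb E\log|z_\ell|\ge m\gamma+\mathbb E\log\|\Pi v\|-O(k+\log b).$$
Next, condition on $X=\Pi B_{m+n:m+1}$, and apply Lemma A.3 to the first $m$ layers. Keep only the term $X\delta_D$, which has the law of $w^+$. With (12) and (13), we obtain
$$\mathbb E\log|z_\ell|\ge\ell\gamma+c_1\sqrt b\,k-O(k+\log b).\tag{14}$$

*Step 3: restarting at the border.* On $\mathbb N$, the operator $S_0S_0-S_{-1}S_1$ is the projection onto the site $0$. On $\mathbb Z$ it vanishes, so this is the step that needs a border. Consider $z_{s+2+s'}$, and condition on all layers except $s+1$ and $s+2$. As in Lemma A.2, two monomials show that its conditional second moment is at least
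$$\tfrac12(CK)^{-2}\,|z_s|^2\,\big|\langle\delta_0,B_{s+2+s':s+3}\delta_0\rangle\big|^2.$$
Lemma A.1(a) therefore gives
$$\mathbb E\log|z_{s+2+s'}|\ge\mathbb E\log|z_s|+\mathbb E\log|z_{s'}|-O(k).$$

Iterate this with $s'=\ell$, and use (8), (14) and $\gamma<0$. We obtain
$$\Lambda\ge\frac{\mathbb E\log|z_\ell|-O(k)}{\ell+2}\ge\gamma+\frac{k\big(c_1\sqrt b-O(1+\log b)\big)}{\ell+2}.$$
Choose $b$, depending only on $K$, so that the last numerator is at least $k$. Since $\ell+2=O(b^2Ck)$, this proves $\Lambda-\gamma\ge c_K/C$. ∎

### A.4. Proof of Theorem 4.2

Constants may again depend on $C$ and $K$. Write $\eta=\Lambda-\gamma>0$, $\lambda=\lambda^{\rm zero}_{M,N}$ and $n=\lfloor d/r\rfloor$, and normalize $\|F\|=1$. We may assume that $d\ge r$, $L\ge n$ and $\Omega_d\ne\emptyset$, since otherwise the bound is trivial. Then $n\ge d/K$ and $M,N\ge2rn+1$.

For $n\le l\le L$, define
$$\Delta_l=\log\|A_{l:l-n+1}\|-\log\frac{\|F_l\|}{\|F_{l-n}\|}\ge0.$$
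No path of $n$ steps from $\Omega_d$ leaves the image. Hence, $F_l$ agrees on $\Omega_d$ with $T_{l:l-n+1}F_{l-n}$, where $F_{l-n}$ is extended by zero. Therefore,
$$\tfrac12\log\pi_l(d)\le\log\|T_{l:l-n+1}\|-\log\|A_{l:l-n+1}\|+\Delta_l.\tag{15}$$

Outside an event of probability exponentially small in $n$, we have
$$\log\|T_{l:l-n+1}\|\le n(\gamma+\eta/6),\qquad\log\|A_{l:l-n+1}\|\ge n(\Lambda-\eta/6).$$
The first bound is (2). The second follows from (5), (6) and Lemma A.1(b), applied to a column that attains $g_n(\Omega_{M,N})$. If also $\Delta_l\le\eta n/6$, then (15) gives $\pi_l(d)\le e^{-\eta n}\le e^{-\eta d/K}$.

It remains to bound $\Delta_l$. Let $f_l=\mathbb E\log\|F_l\|$. Telescoping gives
$$\sum_{l=n}^L\mathbb E\Delta_l=(L-n+1)a_n-\sum_{l=L-n+1}^Lf_l+\sum_{l=0}^{n-1}f_l.$$
We have $f_l\le0$ by Jensen's inequality. Since $\lambda\le0$, Theorem 3.3(b) gives $f_l\ge L\lambda-O(H(F)+L^{2/3}\log 2L)$ for $1\le l\le L$. Together with (5), this yields
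$$\sum_{l=n}^L\mathbb E\Delta_l=O\big(L\varepsilon_n+n^2+nH(F)+nL^{2/3}\log 2L\big).$$
Apply Markov's inequality at the level $\eta n/6$, and average over $l$. The layers $l<n$ add at most $n/L$ to the probability. ∎

### A.5. Proof of Corollary 4.3

Use the unitary discrete Fourier transform. Split $F_l=F'+F''+F'''$ into parts with disjoint supports, where $F'$ lies on at most $2d$ rows, $F''$ lies on at most $2d$ columns, and $F'''$ lies on $\Omega_d$.

A vector $f$ on $\mathbb Z_M$ that is supported on at most $2d$ points satisfies $|\hat f(u)|^2\le2d\|f\|^2/M$. Hence, the energy of $F'$ in $U\times\mathbb Z_N$ is at most $2d\epsilon\|F'\|^2$. Similarly, the energy of $F''$ in $\mathbb Z_M\times V$ is at most $2d\epsilon\|F''\|^2$. The claim follows from the triangle inequality and $\|F'\|+\|F''\|\le\sqrt2\|F_l\|$. ∎

### A.6. Proof of Theorem 4.4

Anderson's inequality (1955) states that $\Pr[g+y\in E]\le\Pr[g\in E]$ for a centered Gaussian vector $g$, a fixed vector $y$, and a symmetric convex set $E$. The norm $\|A_{n:1}\|$ is a seminorm in each layer. Adding the mean to one layer at a time therefore cannot decrease $\mathbb E\log\|A_{n:1}\|$. This proves the first claim.

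By Theorems 3.3 and 4.1, it remains to prove $\lambda^{\rm circ}_{M,N}(\mu)\le\gamma+c_K/(2C)$. The rate of a finite direct sum is the largest rate of its blocks, so we fix $\theta$. Let $e=(1,\dots,1)^\top/\sqrt C$. For a unit vector $u$, write $T_l(\theta)u=\xi+y$, where $\xi$ is the centered part. The vector $y$ is a multiple of $e$, and $\|y\|\le\beta|e^\top u|$. By the symmetry of $\xi$, the AM–GM inequality and (1),
$$\begin{aligned}\mathbb E\log\|\xi+y\|^2&=\mathbb E\log\big(\|\xi+y\|\,\|\xi-y\|\big)\\&\le\mathbb E\log\big(\|\xi\|^2+\|y\|^2\big)\le2\gamma+\mathbb E\log\Big(1+\frac{\|y\|^2}{\|\xi\|^2}\Big).\end{aligned}\tag{16}$$

If $C\le3$, then $\log(1+x)\le4x^{1/4}$ and Lemma A.1(a) bound the last term by $8\sqrt\beta$.

Let $C\ge4$. The coordinates of $\xi$ are i.i.d. in every real orthonormal basis. Thus, its component $\xi^\perp$ orthogonal to $e$ is independent of $e^\top\xi$. Moreover, $C\|\xi^\perp\|^2$ is a convex combination of two $\chi^2_{C-1}$ variables, so $\mathbb E\|\xi^\perp\|^{-2}\le C/(C-3)\le4$. Hence, the last term of (16) is at most $4\beta^2|e^\top u|^2$. The next direction $u'=(\xi+y)/\|\xi+y\|$ satisfies
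$$\mathbb E|e^\top u'|^2\le\mathbb E\frac{|e^\top(\xi+y)|^2}{\|\xi^\perp\|^2}\le4\Big(\frac1C+\beta^2|e^\top u|^2\Big).$$
For $\beta^2\le1/8$, the successive directions $u_l$ therefore satisfy $\limsup_l\mathbb E|e^\top u_l|^2\le8/C$.

Finally, start from a uniformly random unit vector $u$. For every matrix $X$, we have $\mathbb E_u\log\|Xu\|\ge\log\|X\|-O(1)$. Summing (16) over layers shows that the rate at $\theta$ is at most $\gamma+4\sqrt\beta$ for $C\le3$, and at most $\gamma+16\beta^2/C$ for $C\ge4$. Both are at most $\gamma+c_K/(2C)$ when $\beta$ is below a threshold that depends only on $K$. ∎
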